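# Dense Rewards and Quasimetric Structure Compound: Tight Sample Complexity for Every Norm Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-conditioned reinforcement learning (GCRL) has two popular ways to save data: enforcing the triangle inequality on the value function, and shaping rewards with a distance heuristic. Valieva and Banerjee (2024) proposed that the two benefits compound. We prove this for learning from optimal or near-optimal behavior, and we determine the size of the effect. For every norm heuristic in dimension $d\ge2$, symmetric or not, we find the minimax error of both critic learning and policy learning, up to constant factors and at every sample size. Suppose the heuristic is admissible and has average relative error $\delta$. Neither the heuristic nor the triangle inequality alone improves the order of the sample complexity of a Lipschitz critic. Together they multiply it by $\delta^{d+1}$ for the Euclidean heuristic and by $\delta^{2d}$ for polyhedral heuristics. Every norm lies between these extremes. The same factors govern the number of demonstrations needed for a near-optimal policy.

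## 1 Introduction

A goal-conditioned value function assigns a cost to each pair of a start and a goal. An agent sees few of these pairs, so it must generalize. The optimal cost is a quasimetric, and several architectures exploit this (Pitis et al., 2020; Wang & Isola, 2022; Liu et al., 2023). A designer often also knows a heuristic distance, which can be supplied as a dense reward (Ng et al., 1999).

Valieva and Banerjee (2024) combined the two ideas and reported gains in 4 of 12 robotic tasks. Their thesis is that the two biases reinforce each other in sample complexity. Their analysis, however, addresses whether the triangle inequality holds, and gives no sample bound.

This paper answers the quantitative question. The table gives the number of noisy returns that is necessary and sufficient, up to constants, to learn a critic with mean error $\varepsilon\ll\delta$.

| Prior knowledge | Samples |
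|---|---|
| Lipschitz continuity | $\varepsilon^{-2d-2}$ |
| plus the triangle inequality | $\varepsilon^{-2d-2}$ |
| plus a heuristic of relative error $\delta$ instead | $\varepsilon^{-2d-2}$ |
| plus both, Euclidean heuristic | $\delta^{d+1}\varepsilon^{-2d-2}$ |
| plus both, polyhedral heuristic | $\delta^{2d}\varepsilon^{-2d-2}$ |

The mechanism is as follows. The triangle inequality lets a new task borrow from a solved one, at the price of two connecting segments. If these segments point roughly toward the goal, the heuristic predicts all but a $\delta$ fraction of their cost. They can therefore be $1/\delta$ times longer at the same accuracy. The shape of the heuristic decides how many directions qualify.

Our main contributions are:

- We give matching upper and lower bounds for critics and policies under every norm heuristic, with no logarithmic gap (Theorem 1). The upper bounds need no continuity and allow obstacles.
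- We show that either bias alone leaves the order of the critic's sample complexity unchanged (Proposition 1).
- We evaluate the bounds for standard heuristics, and extend the upper bounds to on-policy data. For critics we also treat the arc-cosine distance (Propositions 2–4).

## 2 Background

This section defines the model, the two learning problems, and the quantity that governs them.

### 2.1 Goal-conditioned RL

States and goals lie in the torus $\mathcal X=(\mathbb R/4\mathbb Z)^d$, $d\ge2$, which avoids boundary terms. Transitions may be stochastic. Each step has a nonnegative cost until the goal is reached.

Let $D^\pi(x,g)$ be the expected total cost of a possibly history-dependent policy $\pi$, taken to be infinite unless $\pi$ reaches $g$ almost surely. Let $D=\inf_\pi D^\pi$ be the negated optimal value function, which we assume finite. Concatenating policies shows that $D$ is a quasimetric: $D(x,x)=0$ and

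$$D(x,g)\le D(x,y)+D(y,g).$$

Conversely, every quasimetric arises in this way: let action $y$ move the agent from $x$ to $y$ at cost $D(x,y)$ (Wang et al., 2023). All functions below are measurable.

### 2.2 Dense Rewards from a Heuristic

Let $|\cdot|$ be the Euclidean norm. Let $\|\cdot\|$ be a possibly asymmetric norm, that is, a convex, positively homogeneous function, with $|v|\le\|v\|\le\kappa|v|$. Its unit ball is $K$. The heuristic is

$$h(x,g)=\min\{\|v\|:x+v=g\text{ in }\mathcal X\}.$$

For $u\in K$ we have $h(x,x+u)=\|u\|$. Shaping with the potential $-h$ changes the optimal cost to $D-h$.

A *task* is a pair $(x,x+u)$ with $u\in K$. Under the task distribution $P$, the variables $x\in\mathcal X$ and $u\in K$ are independent and uniform. Fix $0<\delta\le1$ and $\eta\ge0$.

**Definition 1.** The heuristic is *accurate* for a cost function $B$ if $B\ge h$ and

$$\mathbb E_x\,B(x,x+v)\le(1+\delta)\|v\|+\eta\qquad\text{for all }v\in K. \tag{1}$$

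The first requirement is admissibility. The term $\eta$ allows for the atomicity of actions.

Condition (1) only constrains an average over starts. For example, take a unit-speed agent among thin walls of total area $a$, each of which it can round at extra cost at most $t$. A random segment $[x,x+v]$ crosses at most $a|v|/4^d$ walls on average. So (1) holds for the Euclidean norm with $\delta=at/4^d$, although the cost is discontinuous.

Throughout, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $\kappa$.

### 2.3 Two Learning Problems

In both problems the learner knows $h,\delta,\eta$ and receives $n$ independent tasks $Z_i\sim P$.

**Critic learning.** The heuristic is accurate for $D$. The learner observes returns $Y_i=D(Z_i)+\xi_i$. Given the tasks, the noise terms are independent and centered, with variance at most a known $\sigma^2$, where $\sigma\ge\delta$. The loss of an estimate is $\int|\hat D-D|\,dP$.

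**Policy learning.** The heuristic satisfies $h\le D$. The learner has a base controller whose cost $B\ge D$ satisfies (1). For each $Z_i$ it receives a plan that solves that task optimally. The loss of its output policy is $\int(D^\pi-D)\,dP$.

We write $R_n^{\rm critic}$ and $R_n^{\rm policy}$ for the minimax expected losses over all instances meeting these conditions.

### 2.4 Linear Heads

The asymmetric part of a metric residual network is a maximum of feature differences (Liu et al., 2023). We approximate the heuristic in this form, with linear features.

A *head* is a linear function $p\le\|\cdot\|$ with $p(e)=\|e\|=1$ for some $e$. Every $u$ has a *supporting* head, one with $p(u)=\|u\|$. A *cover* is a finite set of distinct heads with $\max_jp_j(v)\ge(1-\delta)\|v\|$ for all $v$. Its cells and weights are

$$C_j=\{v\in K:p_j(v)=\max_ip_i(v)\},\qquad w_j=\frac{\operatorname{vol}C_j}{\operatorname{vol}K}.$$

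The cells are convex and contain $0$. The weights sum to one, and we ignore cells of weight zero.

**Definition 2.** For $m>0$ and $k\ge2d$, put

$$\Phi(w)=w\min\{1,(mw^2)^{-1/k}\},\qquad \Gamma_k(m)=\inf_{\text{covers}}\sum_j\Phi(w_j).$$

Note that $\Phi$ is increasing and $\Phi(w)/w$ is nonincreasing.

## 3 Sample Complexity

We first determine both minimax losses. We then remove each bias in turn, and finally consider on-policy data.

### 3.1 Optimal Value Function

**Theorem 1.** *For every norm heuristic and every $n\ge1$,*

$$R_n^{\rm critic}\asymp\eta+\delta\,\Gamma_{2d+2}\!\left(\frac{n\delta^2}{\sigma^2}\right),\qquad R_n^{\rm policy}\asymp\eta+\delta\,\Gamma_{2d}(n).$$

*The lower bounds hold even for deterministic environments in which $D$ and $B$ are at most $(1+\delta)h+\eta$ everywhere.*

Section 5 evaluates $\Gamma_k$. Both halves of the proof use the following fact. Call a point $u$ *$\tau$-deep* in a convex body $T$ if $u+\tau(T-T)\subset T$. This forces $u\in T$ and $\tau\le1$.

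**Observation 1.** *The centroid $o$ of $T$ is $\frac1{d+1}$-deep. The points that are not $\tau$-deep fill at most a fraction $d(d+1)\tau$ of $T$.*

**Proof:** The classical Minkowski–Radon inclusion $o-T\subset d(T-o)$ gives $T-T\subset(d+1)(T-o)$. For $\tau\le\frac1{d+1}$, every point of $o+(1-(d+1)\tau)(T-o)$ is therefore $\tau$-deep. Now compare volumes. For larger $\tau$ the bound is trivial. ∎

#### 3.1.1 Upper Bounds

We do not use Proposition 1 of Valieva and Banerjee (2024), which asserts the triangle inequality for the shaped value. Admissibility does not ensure this for $D-h$: the heuristic may be exact on both legs of a route around a corner, and inexact between its ends.

Instead we shape with one head at a time. Linear potentials cancel along concatenated routes, as in Johnson's (1977) reweighting.

Fix a cover, and a cell $C$ with head $p$ and weight $w$. For $v\in C$ define

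$$F(x,v)=D(x,x+v)-p(v),\qquad F_B(x,v)=B(x,x+v)-p(v).$$

In critic learning we set $B=D$. Then $0\le F\le F_B$. Since $p\ge(1-\delta)\|\cdot\|$ on $C$, condition (1) gives

$$\mathbb E_xF_B(x,v)\le2\delta r+\eta\qquad(v\in rC,\ 0<r\le1). \tag{2}$$

Let $C^r$ be the set of $2r$-deep points of $C$. It is empty for $r>1/2$. If $u\in C^r$ and $a,b\in rC$, then $u-a-b\in C$. So

$$U_r(x,u)=\{(x+a,\ x+u-b):a,b\in rC\}$$

is a set of tasks in the same cell. The map $(a,b)\mapsto(x+a,u-a-b)$ is injective and preserves volume. Hence

$$P(U_r)=\frac{\operatorname{vol}(rC)^2}{4^d\operatorname{vol}K}\asymp r^{2d}w^2, \tag{3}$$

and a sample that falls in $U_r$ has $(a,b)$ uniform on $rC\times rC$. The excess cost of routing through such a task is

$$\Delta=B(x,x+a)+D(x+a,x+u-b)+B(x+u-b,x+u)-D(x,x+u).$$

**Lemma 1.** *We have $\Delta\ge0$. For all $a,b\in rC$,*

$$\frac1{\operatorname{vol}C}\int_{C^r}\mathbb E_x\Delta\,du\lesssim\delta r+\eta.$$

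**Proof:** Nonnegativity follows from $B\ge D$ and the triangle inequality. Since $p$ is linear,

$$\Delta=F_B(x,a)+F_B(x+u-b,b)+F(x+a,u-a-b)-F(x,u). \tag{4}$$

Inequality (2) bounds the first two terms. For the other two, put $\bar F(u)=\mathbb E_xF(x,u)\in[0,2\delta+\eta]$. They integrate to

$$\int_{C^r-a-b}\bar F-\int_{C^r}\bar F\le\int_{C\setminus C^r}\bar F\lesssim r(2\delta+\eta)\operatorname{vol}C,$$

by Observation 1. ∎

**The critic.** Let $m=n\delta^2/\sigma^2$ and $r=(mw^2)^{-1/(2d+2)}$. Consider a task $(x,x+u)$ with $u\in C$. If $u\in C^r$ and $U_r(x,u)$ contains samples, output

$$\hat D(x,x+u)=p(u)+\operatorname{mean}\{Y_i-p(u_i):Z_i\in U_r(x,u)\},$$

where $u_i$ is the displacement of $Z_i$. Otherwise output $p(u)$.

If $r>1$, the mean error on the cell is at most $2\delta+\eta$. Suppose $r\le1$. By (3), $nP(U_r)\asymp\sigma^2/(\delta r)^2$. There are three sources of error.

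- *Bias.* By (4) and $\Delta\ge0$,
$$|F(x+a,u-a-b)-F(x,u)|\le\Delta+F(x,a)+F(x+u-b,b).$$
Lemma 1 and (2) bound the mean of this by $O(\delta r+\eta)$.
- *Noise.* The number $n_U$ of samples in $U_r$ is binomial, so $\mathbb E[1_{n_U>0}/n_U]\le2/(nP(U_r))$. The noise contributes at most $\sigma\sqrt{2/(nP(U_r))}\lesssim\delta r$.
- *Default output.* A fraction $O(r)$ of $C$ lies outside $C^r$. For $u\in C^r$, the probability that $n_U=0$ is at most $(nP(U_r))^{-1/2}\lesssim r$, for every $x$. By (2), these cases contribute $O(r(\delta+\eta))$.

The expected error on the cell is thus $O(\eta+\delta\min\{1,r\})$. Multiply by $w$, sum over cells, and choose a cover within a factor of two of the infimum. This proves the critic upper bound.

**The policy.** Let $r_i=2^i(nw^2)^{-1/(2d)}$ for $i\ge0$. Find the least $i$ such that $u\in C^{r_i}$ and $U_{r_i}(x,u)$ contains a sample, and take the sample of least index there. Drive to its start with the base controller, run its plan, and drive on to the goal. This loses at most $\Delta$. If no such $i$ exists, use the base controller throughout, which loses at most $F_B(x,u)$.

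If $r_0>1$, the mean loss is at most $2\delta+\eta$. Suppose $r_0\le1$. By (3), for $i\ge1$ and $u\in C^{r_{i-1}}$, the set $U_{r_{i-1}}$ contains no sample with probability at most

$$\alpha_i=\exp(-c\,4^{d(i-1)}),$$

where $c>0$ is a constant. Put $\alpha_0=1$.

Scale $i$ is used with probability at most $\alpha_i$. Given that it is used, the chosen sample is uniform on $U_{r_i}\setminus U_{r_{i-1}}$, or on $U_{r_0}$ if $i=0$. This set has at least half the measure of $U_{r_i}$. Since $\Delta\ge0$, Lemma 1 bounds the contribution of scale $i$ by $O(\alpha_i(\delta r_i+\eta))$.

For the default action, group the $u$ by the least $i$ with $u\notin C^{r_i}$. Group $i$ fills a fraction $O(r_i)$ of $C$ and defaults with probability at most $\alpha_i$. It contributes $O(\alpha_ir_i(\delta+\eta))$.

Since $\sum_i2^i\alpha_i\lesssim1$, the loss on the cell is $O(\eta+\delta\min\{1,r_0\})$. Summing over cells proves the policy upper bound. ∎

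If $B$ and the costs $D(Z_i)$ are known, taking the cheapest of the $n+1$ available routes does at least as well. That rule needs neither $\delta$ nor a cover.

#### 3.1.2 Lower Bounds

We add small bumps to a fixed cost function. The statistical step is standard. The difficulty is to fit enough independent bumps, for an arbitrary norm, without breaking any triangle inequality.

**Lemma 2.** *Let $\psi_1,\dots,\psi_T\ge0$ be positive on disjoint sets of tasks, and put $D_\omega=D_0+\sum_t\omega_t\psi_t$ for $\omega\in\{0,1\}^T$. Let $W=\sum_t\int\psi_t\,dP$.*

*(a) Suppose $n\int\psi_t^2\,dP\le\sigma^2$ for all $t$. Under Gaussian noise of variance $\sigma^2$, every critic has expected error at least $W/4$ on some $D_\omega$.*

*(b) Suppose $nP(\psi_t>0)\le1/2$ for all $t$, and every $D_\omega$ is a quasimetric for which $h$ is accurate. Then $R_n^{\rm policy}\ge W/2$.*

**Proof:** Part (a) is Assouad's argument (see Tsybakov, 2009). Let $\omega,\omega'$ differ only at $t$. The two data laws have Kullback–Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. On $\{\psi_t>0\}$, the errors of any estimate against $D_\omega$ and $D_{\omega'}$ sum to at least $\int\psi_t\,dP$. The two expected errors therefore sum to at least half of this. Average over $\omega$ and sum over $t$.

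For (b), draw independent uniform keys $\zeta_t\in[0,1]$. Action $(y,\zeta)$ moves the agent from $x$ to $y$ at cost

$$D_0(x,y)+\sum_t\psi_t(x,y)\,1_{\zeta\ne\zeta_t}.$$

The optimal cost is $D_0$. The base controller plays $(g,0)$, so its cost is at most $D_{(1,\dots,1)}$. The demonstration for a task is $(g,\zeta_t)$ if $\psi_t$ is positive there, and $(g,0)$ if no bump is.

Let $\omega_t=1$ when no sample falls in $\{\psi_t>0\}$. This has probability at least $1/2$. Given the data, the keys of these bumps are still independent and uniform. A run tries only countably many keys, so it almost surely finds none of them. Each step from $x$ to $y$ then costs at least $D_\omega(x,y)$. By the triangle inequality for $D_\omega$, the whole run costs at least $D_\omega$ of its task. The expected loss is therefore at least $W/2$. ∎

**The term $\eta$.** Take $D_0=h+\frac\eta21_{x\ne g}$. Partition the tasks with $x\ne g$ into sets of sufficiently small probability, and let the $\psi_t$ be $\eta/2$ times their indicators. Off the diagonal, $D_\omega-h$ takes values in $[\eta/2,\eta]$. It is thus a quasimetric, and so is $D_\omega$. Lemma 2 shows that both minimax losses are at least $\eta/4$.

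**Caps.** For the main term, set

$$\theta=\frac1{2d+2},\qquad\lambda=\frac4\theta,\qquad\beta=\frac\delta\lambda,\qquad\rho=\frac\theta4 .$$

For a head $p$, define an asymmetric norm and its unit ball, the *cap* of $p$:

$$N_p(v)=\|v\|+\frac{\|v\|-p(v)}\beta,\qquad S_p=\{v:N_p(v)\le1\}\subset K.$$

Let $o_p$ be the centroid of $S_p$. The *core* of $p$ is $O_p=o_p+\theta(S_p-S_p)$. By Observation 1, every point of the core is $\theta$-deep in $S_p$.

The cap contains the segment $[0,e]$, where $p(e)=\|e\|=1$. This has two consequences:

$$\|u\|\ge2\rho\quad(u\in O_p),\qquad\operatorname{vol}(tS_p\cap K)\lesssim t^{d-1}\operatorname{vol}S_p\quad(t>0). \tag{5}$$

For the first, note that $p\ge-\beta$ on $S_p$ and $u-\theta e\in S_p$. So $\|u\|\ge p(u)\ge\theta-\beta\ge2\rho$.

For the second, let $V$ be the $(d-1)$-volume of the projection of $S_p$ onto $e^\perp$. Since $K$ has diameter at most $2$, we have $\operatorname{vol}(tS_p\cap K)\le2t^{d-1}V$. The length of the chords of $S_p$ parallel to $e$ is a concave function on the projection, with maximum at least $1/\kappa$. So $\operatorname{vol}S_p\ge V/(d\kappa)$.

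**Lemma 3.** *Let $p,q$ be heads and $\mu,\nu,\tau>0$. If some point of $\nu S_q$ is $\tau$-deep in $\mu S_p$, then $\mu S_p\subset\frac{2(\mu+\nu)}\tau S_q$.*

**Proof:** Call the point $u$. The function $L=N_q-N_p$ is linear. For $v\in\mu S_p$, the point $u'=u+\tau(u-v)$ lies in $\mu S_p$. Thus $L(u)\le\nu$ and $L(u')\ge-\mu$, which gives

$$\tau L(v)=(1+\tau)L(u)-L(u')\le2\nu+\mu .$$

So $N_q(v)\le\mu+(2\nu+\mu)/\tau\le2(\mu+\nu)/\tau$. ∎

For a general norm, nearby caps can differ greatly in size. The next lemma discards the places where this happens, and keeps a constant share of $\Gamma_k$. We write $S_i,O_i,N_i,o_i$ for the objects belonging to a head $p_i$, and put $s_i=\operatorname{vol}S_i/\operatorname{vol}K$.

**Lemma 4.** *There are a constant $M\ge1$ and finitely many heads $(p_i)_{i\in I}$ with disjoint cores such that:*

*(i) $\sum_{i\in I}\Phi(s_i)\gtrsim\Gamma_k(m)$;*

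*(ii) if $q$ is a supporting head at a point of $O_i$, then $N_i\le MN_q$.*

**Proof:** All caps contain a common ball, so there is a finite maximal family $p_1,\dots,p_J$ with disjoint cores. The core of any head $q$ meets some $O_j$. Lemma 3 then gives

$$S_q\subset\lambda S_j\quad\text{for some }j. \tag{6}$$

Each $v\in K$ lies in the cap of its supporting head, so $\min_jN_j(v)\le\lambda$. For $\|v\|=1$ this gives $\max_jp_j(v)\ge1-\lambda\beta=1-\delta$. The family is therefore a cover. On $C_j$ the minimum is attained by $N_j$, so $C_j\subset\lambda S_j$. It follows that

$$\Gamma_k(m)\le\lambda^d\sum_{j=1}^J\Phi(s_j). \tag{7}$$

Let $A$ be a large power of two. Say that $j$ *dominates* $i$ if $O_i$ meets $\lambda S_j$ and $s_j>As_i$. In that case Lemma 3 gives $S_i\subset\mu S_j$, with $\mu=2(1+\lambda)/\theta$.

Fix $j$ and an integer $t\ge\log_2A$. Consider the indices $i$ dominated by $j$ for which $2^t<s_j/s_i\le2^{t+1}$. Suppose a point of such an $O_i$ is $\tau$-deep in $\mu S_j$. Lemma 3 gives $S_j\subset(4/\tau)S_i\cap K$. By (5), $s_j\lesssim\tau^{1-d}s_i$, so $\tau\lesssim2^{-t/(d-1)}$.

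These cores are disjoint subsets of $\mu S_j$, and $\operatorname{vol}O_i\ge\theta^d\operatorname{vol}S_i$. Observation 1 therefore shows that, over these indices,

$$\sum_is_i\lesssim2^{-t/(d-1)}s_j .$$

Since $k\ge2d$, each of them also satisfies $\Phi(s_i)/s_i\le2^{(t+1)/d}\,\Phi(s_j)/s_j$. Summing over $t$,

$$\sum_{i\text{ dominated by }j}\Phi(s_i)\lesssim\Phi(s_j)\sum_{t\ge\log_2A}2^{-t/(d(d-1))}.$$

Choose the constant $A$ so large that the left side is at most $\Phi(s_j)/2$. Let $I$ be the set of undominated indices. It carries at least half of the sum in (7), which proves (i).

For (ii), let $i\in I$ and let $q$ be a supporting head at $u\in O_i$. Then $u\in S_q$, and $S_q\subset\lambda S_j$ for some $j$ by (6). Since $j$ does not dominate $i$, we get $\operatorname{vol}S_q\le\lambda^dA\operatorname{vol}S_i$.

Lemma 3, applied at $u$, also gives $S_i\subset\lambda S_q$. So $S_i$ fills a constant fraction of $\lambda S_q$. By Observation 1, it contains a point that is $\tau_0$-deep in $\lambda S_q$, for a constant $\tau_0>0$. A last use of Lemma 3 gives $S_q\subset(4/\tau_0)S_i$. This is (ii) with $M=4/\tau_0$. ∎

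**The bumps.** For $i\in I$ put $r_i=\rho\min\{1,(ms_i^2)^{-1/k}\}$. Choose:

- a maximal set of points $x_0\in\mathcal X$ such that the sets $x_0+r_iS_i$ are disjoint;
- a maximal set of points $u_0\in o_i+\frac\theta2(S_i-S_i)$ such that the sets $u_0-r_iS_i$ are disjoint.

By maximality, the translates of $r_i(S_i-S_i)$ by these points cover the respective domains. Observation 1 gives $\operatorname{vol}(S_i-S_i)\asymp s_i$. So there are $\gtrsim r_i^{-2d}/s_i$ pairs $(x_0,u_0)$. For each pair define

$$\psi(x,g)=\frac\beta M\Big(r_i-N_i(x-x_0)-N_i(x_0+u_0-g)\Big)_+ .$$

Here $N_i$ of a torus element is the minimum over its representatives, which is again subadditive.

If $\psi(x,g)>0$, then $x=x_0+a$ and $g=x_0+u_0-b$ with $N_i(a)+N_i(b)<r_i$. Thus $x\in x_0+r_iS_i$, and $g=x+u$ with $u\in u_0-r_iS_i\subset O_i$. Different bumps are therefore positive on disjoint sets of tasks. Moreover,

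$$\psi\le\beta r_i,\qquad P(\psi>0)\le r_i^{2d}s_i^2,\qquad\int\psi\,dP\gtrsim\delta r_i^{2d+1}s_i^2. \tag{8}$$

The second bound is computed as in (3), using $\operatorname{vol}K\le4^d$. The third follows by restricting to $a,b\in\frac{r_i}4S_i$. Summing over all bumps and using Lemma 4(i),

$$W\gtrsim\delta\sum_{i\in I}r_is_i\gtrsim\delta\,\Gamma_k(m). \tag{9}$$

**Lemma 5.** *Let $D_0=h+\beta\min\{h,\rho\}$. Every $D_\omega$ built from these bumps is a quasimetric with $h\le D_\omega\le(1+\delta)h$.*

**Proof:** Where a bump is positive, $h\ge2\rho$ by (5), so $D_\omega-h\le2\beta\rho\le\beta h$. Elsewhere $D_\omega-h\le\beta h$ is immediate.

The function $D_0$ is a quasimetric, so its slack

$$\Sigma=D_0(x,y)+D_0(y,g)-D_0(x,g)$$

is nonnegative. At most one bump $\psi$ is positive at $(x,g)$. It suffices to show that this bump satisfies $\psi(x,g)\le\Sigma+\psi(x,y)+\psi(y,g)$.

Write $g=x+u$ with $u\in O_i$. Write $y=x+v$ and $g=y+v'$, using representatives of least norm. If $\|v\|,\|v'\|\ge\rho$, then $\Sigma\ge\beta\rho\ge\psi(x,g)$.

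Suppose $\|v\|<\rho$. Since $\|u\|\ge2\rho$, we have $\|v'\|\ge\rho$, and so

$$\Sigma=\|v\|+\|v'\|-\|u\|+\beta\|v\|.$$

If $v+v'\ne u$ in $\mathbb R^d$, then $|v'|\ge2$, and $\Sigma\ge1\ge\psi(x,g)$. Otherwise let $q$ be a supporting head at $u$. Then $\|v'\|\ge q(v')=\|u\|-q(v)$. By Lemma 4(ii) and the subadditivity of $N_i$,

$$\Sigma\ge\beta N_q(v)\ge\frac\beta MN_i(v)\ge\psi(x,g)-\psi(y,g).$$

If instead $\|v'\|<\rho$, the same steps give either $\Sigma\ge1$ or $\Sigma\ge\frac\beta MN_i(v')\ge\psi(x,g)-\psi(x,y)$. ∎

**Completing the proof of Theorem 1.** For critics, take $k=2d+2$ and $m=n\delta^2/\sigma^2$. By (8),

$$n\int\psi^2\,dP\le\sigma^2mr_i^ks_i^2\le\sigma^2 .$$

For policies, take $k=2d$ and $m=n$. By (8), $nP(\psi>0)\le\rho^{2d}\le1/2$.

In each case Lemmas 2 and 5, with (9), give a lower bound of order $\delta\Gamma_k(m)$. Averaging it with the lower bound $\eta/4$ finishes the proof. ∎

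### 3.2 Either Bias Alone

To compare the two biases, we give every learner the same regularity. Let $\mathcal L$ be the class of functions with $h\le D\le2h$ such that $D-h$ is $3\kappa$-Lipschitz in each argument. It contains every quasimetric between $h$ and $2h$. Take $\sigma=1$ and $\eta=0$.

**Proposition 1.** *There is a constant $c>0$ such that, for $\varepsilon\le c\delta$, the number of samples needed for critic error $\varepsilon$ is $\asymp\varepsilon^{-2d-2}$ over each of these classes:*

1. *all of $\mathcal L$;*
2. *the quasimetrics in $\mathcal L$;*
3. *the functions in $\mathcal L$ with $D\le(1+\delta)h$.*

**Proof:** On $\mathcal L$, averaging over cubes of side $t$ has error $O(t+(nt^{2d})^{-1/2})$. This gives the classical Lipschitz rate (Stone, 1982) for all three classes.

For class 2, use the lower bound of Theorem 1 with $\delta=1$. Its instances lie in $\mathcal L$, and $\Gamma_k(n)\ge n^{-1/k}$ because every weight is at most one.

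For class 3, let $t$ be at most a small constant times $\delta$. Place $\gtrsim t^{-2d}$ disjoint bumps $(t-|x-x_0|-|g-g_0|)_+$ among the tasks with $\|u\|\ge1/2$, and take $D_0=h$. Every $D_\omega$ lies in the class. Lemma 2(a) gives error $\gtrsim t$ unless $n\gtrsim t^{-2d-2}$. Take $t$ to be a large constant times $\varepsilon$. ∎

### 3.3 On-Policy Value Functions

In practice the data come from an imperfect policy, whose value function need not be a quasimetric (Wang et al., 2023). The upper bounds tolerate this.

**Proposition 2.** *Suppose the returns or plans come from a policy $\pi$ with $\int(D^\pi-D)\,dP=\varepsilon_\pi$. Then both upper bounds of Theorem 1 hold with $O(\varepsilon_\pi)$ added.*

**Proof:** The only change is that $\Delta$ gains the nonnegative term $(D^\pi-D)(x+a,x+u-b)$. For fixed $a,b$, the map $(x,u)\mapsto(x+a,u-a-b)$ preserves measure and sends $\mathcal X\times C^r$ into $\mathcal X\times C$. So the bound in Lemma 1 grows by at most the mean of $D^\pi-D$ on the cell. The weighted sum of these means is $\varepsilon_\pi$. ∎

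## 4 Related Work

Pitis et al. (2020), Liu et al. (2023) and Wang et al. (2023) develop quasimetric architectures and objectives for GCRL. Giammarino and Qureshi (2025) add Eikonal constraints, and Yamada et al. (2026) use finite-time reachability. Our critic problem is a noisy, continuous version of the learning problem of Wang and Isola (2022). They show that a broad family of unconstrained learners fails to produce quasimetrics that fit the data. The idea that admissible shaping compounds with quasimetric structure is due to Valieva and Banerjee (2024). We know of no earlier bound on this joint effect.

On the shaping side, Gupta et al. (2022) assume a multiplicative approximation of the optimal value, as we do. They prove regret upper bounds for a single tabular task, where the gain comes from pruning states and scaling exploration bonuses. Our gain comes from generalization across tasks.

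The closest results for our policy problem concern libraries of solved tasks. Hauser (2017) uses a Lipschitz covering argument, which for $2d$ task parameters calls for on the order of $\varepsilon^{-2d}$ examples. He also suggests that anisotropic retrieval may help. Islam et al. (2019) bound the loss of a stitched plan by twice the cost of the connecting path. Lemma 1 shows that suitably directed connections lose, on average, only an $O(\delta)$ fraction of their length scale, plus $O(\eta)$. Theorem 1 shows that the resulting library size is optimal.

Several tools are borrowed. The telescoping in Lemma 1 adapts a standard device for multivariate monotone functions (see Gao & Wellner, 2007). Lemma 3 and the maximal family in Lemma 4 are variants of the Macbeath-region and cap-covering arguments of Ewald et al. (1970), Bárány and Larman (1988), and Arya et al. (2017). The ellipsoidal sets in Proposition 4 are the informed sets of Gammell et al. (2014).

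## 5 Results for Specific Heuristics

We now turn Theorem 1 into sample counts. Let $c^{-1}\eta\le\varepsilon\le c\delta$ for a small constant $c$. Say that a heuristic has *factor* $G$ if the sample sizes needed for loss $\varepsilon$ satisfy

$$n^{\rm critic}\asymp G\,\sigma^2\varepsilon^{-2d-2},\qquad n^{\rm policy}\asymp G\,\varepsilon^{-2d}.$$

**Proposition 3.**

*(a) For every norm, both sample sizes lie between those of factor $\delta^{2d}$ and those of factor $\delta^{d+1}$, up to constants.*

*(b) A polyhedral norm has factor $\delta^{2d}$, with constants that also depend on its number of facets.*

*(c) If the coordinates are split into $\ell$ blocks and $\|v\|=|v^1|+\dots+|v^\ell|$, the factor is $\delta^{d+\ell}$. In particular, the Euclidean norm has factor $\delta^{d+1}$.*

**Proof:** Suppose some cover has $J$ heads, and all weights in all covers are at most $\bar w$. Hölder's inequality gives $\sum_jw_j^{1-2/k}\le J^{2/k}$, so

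$$\min\{1,(m\bar w^2)^{-1/k}\}\le\Gamma_k(m)\le\min\{1,(J^2/m)^{1/k}\}.$$

Solving for $n$ in Theorem 1 places the sample sizes between those of factors $\delta^{2d}\bar w^{-2}$ and $\delta^{2d}J^2$. We may always take $\bar w=1$. Taking one head per facet proves (b).

For (a) we use the theorem of Dudley (1974): for $0<t\le1$, a convex body in the Euclidean unit ball has a circumscribed polytope within Hausdorff distance $t$ that has $O_d(t^{-(d-1)/2})$ facets. With $t=\delta/\kappa$, this polytope lies in $(1+\delta)K$. Move its facets inward until they touch $K$. They then define a cover with $J\lesssim\delta^{-(d-1)/2}$.

For (c), take such a cover in each block, using two heads in a block of dimension one. Sums of one head per block form a cover with $J\lesssim\delta^{-(d-\ell)/2}$.

Conversely, any head has blocks with $|p^i|\le1$. On its cell, the nonnegative terms $|v^i|-p^i\cdot v^i$ sum to at most $\delta$. So each $v^i$ lies within $\sqrt{2\delta}$ of a fixed line through $0$ and $p^i$. Hence we may take $\bar w\lesssim\delta^{(d-\ell)/2}$, and the two bounds agree. ∎

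At equal accuracy $\delta$, the Euclidean heuristic thus gives the smallest saving, and heuristics such as $\ell_1$ and $\ell_\infty$ give the largest.

Valieva and Banerjee (2024) shape with the arc-cosine distance, which is not a norm. The Euclidean upper bound for critics extends to it.

**Proposition 4.** *Let $h$ be the great-circle distance on the $d$-dimensional unit sphere, and let $P$ be uniform on pairs. Every quasimetric with $h\le D\le(1+\delta)h$ can be estimated with expected error $O(\delta\min\{1,r\})$, where $r=(\sigma^2/(n\delta^{d+1}))^{1/(2d+2)}$.*

**Proof:** Put $H=D-h\in[0,\pi\delta]$. For a task $z=(x,g)$, output $h(z)$ if $r>1/2$ or $h(z)\le2r$. This error is within the bound.

Otherwise, move each endpoint inward by $r$ along the geodesic, to obtain $z^r=(x^r,g^r)$. Put

$$I(x,y)=\{v:h(x,v)+h(v,y)\le(1+\delta)h(x,y)\},\qquad U=I(x,x^r)\times I(g^r,g).$$

Output $h(z)$ plus the mean of $Y_i-h(Z_i)$ over the samples in $U$, or $h(z)$ if there are none.

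The exponential map of the sphere is $1$-Lipschitz, and on the unit ball it is injective with Jacobian bounded below. Each factor of $U$ therefore contains the image of a Euclidean ellipsoid of volume $\asymp r^d\delta^{(d-1)/2}$. So $nP(U)\gtrsim\sigma^2/(\delta r)^2$. As in Section 3.1.1, noise and empty neighborhoods contribute $O(\delta r)$.

Let $z'=(x',g')\in U$. The chain $x,x',x^r,g^r,g',g$ has $h$-length at most $h(z)+2\delta r$. Each of its subchains thus exceeds the distance between its ends by at most $2\delta r$. Each of the four short links has $H\le2\delta r$. The triangle inequality now gives

$$H(z)-6\delta r\le H(z')\le H(z^r)+6\delta r.$$

Hence $|H(z')-H(z)|\le H(z^r)-H(z)+18\delta r$.

If $z$ is uniform among pairs at distance $t$, then $z^r$ is uniform among pairs at distance $t-2r$, by rotational symmetry. The density of $t$ is proportional to $\sin^{d-1}t$, which is Lipschitz. So $H(z^r)-H(z)$ integrates to $O(\delta r)$ over $\{h(z)>2r\}$. ∎

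## 6 Conclusion

We have proved that an admissible heuristic and the triangle inequality compound, and have found the optimal saving for every norm heuristic. The sample size shrinks by a factor between $\delta^{d+1}$ and $\delta^{2d}$, set by how the unit ball of the heuristic divides into nearly flat pieces. For critics, neither bias gives such a saving alone.

The results concern generalization from optimal or near-optimal data. They do not cover exploration or the convergence of a neural actor-critic method. The constants depend on the dimension. The lower bounds use actions that cover long distances, so further assumptions on local dynamics may allow better rates. It remains open to give an equally exact answer for heuristics that vary with position, such as geodesic distance in a known map.
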